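# Iterated Power-Expected-Posterior Priors in Normal Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the power-expected-posterior (PEP) construction can serve as a new baseline prior. We study $k$ repetitions of its diffuse-reference (DR) and concentrated-reference (CR) variants in the normal linear model, conditionally on the error variance and with power parameter $\delta\ge2$. If the baseline has finite marginals and a density that is positive and continuous at zero, the iterates merge in total variation with Zellner's $g$-prior. Here $g\sim\delta/\sqrt{2k}$ for DR-PEP and $g\sim\delta^2/\{(\delta-1)k\}$ for CR-PEP. Under doubling and scaling conditions, we also identify the limit when the baseline has a zero or a pole.

We then determine exactly how many repetitions preserve M-closed model selection consistency, for $\delta=n$ and a fixed number of covariates. For baseline densities that are positive, continuous and $C^2$ near zero, the condition is $k=o(n)$ for CR-PEP and $k=o(n^2)$ for DR-PEP. For hyper-$g/n$ and moment baselines with at least three covariates, the CR-PEP condition is unchanged, but the DR-PEP condition becomes $k=o(\log^2 n)$.

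## 1 Introduction

### 1.1 Prelude

Consider variable selection among $p$ centred covariates. Model $M_\ell$ uses $p_\ell$ of them, collected in a full-rank matrix $X_\ell$, and states that
$$
y\mid\beta_0,\beta_\ell,\sigma^2\sim N_n(\beta_0\mathbf 1_n+X_\ell\beta_\ell,\ \sigma^2I_n).
$$
The null model $M_0$ contains only the intercept. When computing Bayes factors we give the common parameters $(\beta_0,\sigma^2)$ the usual prior proportional to $\sigma^{-2}$.

The $g$-prior of Zellner (1986) is $\beta_\ell\mid\sigma^2\sim N(0,g\sigma^2(X_\ell^TX_\ell)^{-1})$. Its Bayes factor against $M_0$ is
$$
BF^{g}_{\ell0}=(1+g)^{(n-1-p_\ell)/2}\{1+g(1-R_\ell^2)\}^{-(n-1)/2},\tag{1.1}
$$
where $R_\ell^2=1-\mathrm{RSS}_\ell/\mathrm{RSS}_0$; see Liang et al. (2008).

An expected-posterior prior (Pérez and Berger, 2002) is obtained by updating a baseline prior with imaginary data generated under $M_0$ and averaging the resulting posteriors. The PEP prior (Fouskakis, Ntzoufras and Draper, 2015) raises the likelihood of those data to the power $1/\delta$. Its DR and CR variants (Fouskakis, Ntzoufras and Perrakis, 2018) differ in whether the distribution that generates the imaginary data is also powered.

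### 1.2 Motivation

Fouskakis, Ntzoufras and Perrakis (2016), henceforth FNP, compare the two variants in normal regression. From a $g$-prior baseline both return a normal prior, and both are consistent. The DR-PEP prior is the more dispersed, by a factor of about two in the variance of each slope.

Since the output is of the same kind as the input, it is natural to apply the construction again. Each application brings the prior predictive distribution closer to the reference one. We ask:

- Does repetition remove the dependence on the baseline, and what remains?
- Does the difference between the two variants stay a constant factor?
- How many repetitions can be made before consistency is lost?

For the baselines defined in Section 2.3, the limiting shape depends only on the behaviour of the baseline at zero. The two variants contract at different polynomial rates. DR-PEP tolerates many more repetitions than CR-PEP from a smooth baseline, and far fewer from two standard baselines with a pole or a zero.

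The iteration itself has a long history. It is the EM algorithm for a mixing distribution, or Richardson–Lucy algorithm (Richardson, 1972; Lucy, 1974). Its reading as repeated Kullback–Leibler projection is due to Csiszár and Tusnády (1984); see also Shyamalkumar (1996). Cano, Salmerón and Robert (2008) alternate expected-posterior steps between two models, which is a different scheme.

Pouchol and Verdier (2020) study sparse cluster points of EM. Chizat (2022) bounds the objective gap of related multiplicative methods by $O(k^{-1}\log k)$. It is known that the iteration preserves normality; see, for example, Siahkoohi and Alemohammad (2026). Wang (2026) treats a related flow with a nondegenerate normal fixed point.

Here the iterates collapse to a point mass, and a Bayes factor depends on their density at the true parameter, far out in the tail. Weak convergence and objective bounds do not determine this density. The available consistency results for normal PEP priors, such as those of FNP and Fouskakis and Ntzoufras (2016), concern one application. To our knowledge, the dependence on the number of applications has not been studied.

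Section 2 sets up the iteration, Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

## 2 Background Information

### 2.1 PEP prior variants as an operator

Fix $M_\ell\neq M_0$, write $d=p_\ell$ and let $\delta\ge2$. As in FNP, we condition on $\sigma^2$, use $M_0$ as the reference model, and give the imaginary data $y^*$ the observed design. Put
$$
\theta=\frac{(X_\ell^TX_\ell)^{1/2}\beta_\ell}{\sigma\sqrt\delta},\qquad z=\frac{(X_\ell^TX_\ell)^{-1/2}X_\ell^Ty^*}{\sigma\sqrt\delta}.
$$
The power-likelihood is the product of $e^{\theta\cdot z-|\theta|^2/2}$ and a factor free of $\theta$. We take the intercept to be independent of $\theta$ under the baseline. It is then updated separately and plays no part in the iteration.

A prior $\pi$ for $\theta$ has power-posterior
$$
\pi(d\theta\mid z)=\frac{e^{\theta\cdot z-|\theta|^2/2}\,\pi(d\theta)}{L_\pi(z)},\qquad L_\pi(z)=\int e^{\theta\cdot z-|\theta|^2/2}\,\pi(d\theta).
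$$
The covariates are centred, so $z\sim N(0,\tau I)$ under the reference predictive distribution, with
$$
\tau=1\quad\text{(DR-PEP)},\qquad \tau=1/\delta\quad\text{(CR-PEP)}.
$$
The PEP prior with baseline $\pi$ is therefore
$$
T\pi=\int\pi(\cdot\mid z)\,N(dz;0,\tau I).
$$
For a possibly improper baseline $\mu$, we call $\pi_k=T^k\mu$ the *$k$-th iterated PEP prior*.

### 2.2 Normal baselines

The operator $T$ sends $N(0,I/a)$ to the centred normal law with coordinate variance $(a+1)^{-1}+\tau(a+1)^{-2}$. From a flat baseline, the successive precisions are thus
$$
a_0=0,\qquad a_{k+1}=a_k+1-\tau+\frac{\tau^2}{a_k+1+\tau}.\tag{2.1}
$$
For $\tau=1$ we have $a_{k+1}^2-a_k^2\to2$, so $a_k\sim\sqrt{2k}$. For $\tau\le1/2$ we have $a_k\sim(1-\tau)k$, uniformly in $\tau$.

Write $s_k=a_k^{-1/2}$. On the scale of $\beta_\ell$, the law $N(0,s_k^2I)$ is the $g$-prior with
$$
g_k=\frac{\delta}{a_k}\sim\begin{cases}\delta/\sqrt{2k}&\text{(DR-PEP)},\\ \delta^2/\{(\delta-1)k\}&\text{(CR-PEP)}.\end{cases}\tag{2.2}
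$$
The first values are $g_1=2\delta$ and $g_1=\delta+1$, respectively.

### 2.3 General baselines

Let $B(x,r)$ denote a Euclidean ball, and let $B_r=B(0,r)$. We call $\mu$ *regular* if the following conditions hold.

- **(H1) Finite marginals.** $L_\mu(z)<\infty$ for every $z$.
- **(H2) Doubling near zero.** For some $r_0,D>0$, we have $0<\mu(B(x,2r))\le D\mu(B(x,r))$ whenever $|x|\le r_0$ and $0<r\le r_0$.
- **(H3) Scaling at zero.** As $s\downarrow0$, the measures $\mu(s\,\cdot)/\mu(B_s)$ converge vaguely to a measure $\nu$ satisfying $\nu(tE)=t^\alpha\nu(E)$ for all $t>0$, where $\alpha>0$.

By (H2), $\nu$ has full support.

We call $\mu$ *smooth* if it satisfies (H1) and has a positive continuous density on $\mathbb R^d$ that is $C^2$ near zero. Flat, normal and Zellner–Siow baselines are smooth. Smooth baselines are regular, with $\nu$ proportional to Lebesgue measure and $\alpha=d$.

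The weights $|\theta|^b$, $b>-d$, and $\log(1/|\theta|)$ are doubling near zero. This gives two further regular baselines, both rotation invariant.

- The **hyper-$g/n$ prior** of Liang et al. (2008), with $\delta=n$, has $\theta\mid t\sim N(0,tI)$ and mixing density $\frac12(1+t)^{-3/2}$. At zero its density is asymptotically proportional to $1$, $\log(1/|\theta|)$ or $|\theta|^{2-d}$, for $d=1$, $d=2$ and $d\ge3$ respectively. Thus $\alpha=\min(d,2)$.
- The **moment prior** of Johnson and Rossell (2010) has density proportional to $|\theta|^2e^{-|\theta|^2/2}$. Thus $\alpha=d+2$.

## 3 Properties of iterated PEP variants in normal regression

### 3.1 Prior distributions and dispersion

For a positive definite matrix $\Omega$ and $h\in\mathbb R^d$, define the probability measure
$$
\nu_{\Omega,h}(du)\propto\exp(-h\cdot u-\tfrac12u^T\Omega u)\,\nu(du).
$$
Denote its mean by $\mathsf m(\Omega,h)$ and its covariance matrix by $\mathsf S(\Omega,h)$.

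**Theorem 1.** *Let $\mu$ be regular and fix $\delta\ge2$. As $k\to\infty$, the law of $\theta/s_k$ under $\pi_k$ converges weakly, and with all moments, to $\nu_{\Omega,h}$. The pair $(\Omega,h)$ is the unique solution of*
$$
\begin{aligned}
&\mathsf m(\Omega,h)=0,\quad \mathsf S(\Omega,h)=\Omega&&\text{(DR-PEP)},\\
&\Omega=I,\quad(1-\tau)h=2\tau\,\mathsf m(I,h)&&\text{(CR-PEP)}.
\end{aligned}\tag{3.1}
$$
*Moreover:*

*(a) For DR-PEP, $\operatorname{tr}\Omega^2=\alpha$. If $\nu$ is rotation invariant, then $h=0$ and $\Omega=\sqrt{\alpha/d}\;I$.*

*(b) Uniformly on compact sets, $a_k^{-1}\log(d\pi_k/d\mu)(\theta)\to-\frac12\theta^T\Omega\theta$.*

*(c) Suppose that near zero $\mu$ has a density which is positive and continuous at zero. Then the total variation distance between $\pi_k$ and the $g$-prior with $g=g_k$ tends to zero.*

Under the hypothesis of (c), conditions (H2) and (H3) are automatic. Away from the origin, the baseline is restricted only by (H1).

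FNP measure dispersion by the multiplier $\xi$ in $|\mathrm{Cov}(\beta_\ell\mid\sigma^2)/\sigma^2|=\xi\,|X_\ell^TX_\ell|^{-1}$. Theorem 1 gives $\xi_k\sim g_k^d\,|\mathsf S(\Omega,h)|$. The ratio of the DR-PEP multiplier to the CR-PEP multiplier is therefore of order $k^{d/2}$.

The two lines of (3.1) reflect different mechanisms. A CR-PEP step adds roughly the fixed matrix $(1-\tau)I$ to the Hessian of $-\log(d\pi_k/d\mu)$. A DR-PEP step adds roughly the current *covariance matrix*; see (A.9). Through that covariance, the behaviour of the baseline at zero affects the leading exponent throughout the parameter space.

### 3.2 Marginal likelihood

Let $BF^{(k)}_{\ell0}$ be the Bayes factor under $\pi_k$. For smooth baselines, the agreement with the $g$-prior extends into the tails, with an error that stays bounded as $k$ grows.

**Theorem 2.** *Let $\mu$ be smooth. The following hold for both variants.*

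*(a) For each $r>0$, the log-ratio of the densities of $\pi_k$ and $N(0,s_k^2I)$ is bounded on $B_r$, uniformly in $k\ge1$ and $\delta\ge2$.*

*(b) Let $\delta=n$ and $\eta>0$. There are $C$ and $n_0$ such that*
$$
\big|\log BF^{(k)}_{\ell0}-\log BF^{g_k}_{\ell0}\big|\le C
$$
*for all $n\ge n_0$, all $k\ge1$ and all data with $R_\ell^2\le1-\eta$.*

For the rest of this section we work in the following M-closed setting.

- The number $p$ is fixed, $\delta=n$, and the prior model probabilities are fixed and positive.
- For every non-null model, $X_\ell^TX_\ell/n$ tends to a positive definite matrix $S_\ell$.
- The data come from a model $M_T$ with fixed parameters, all of whose slopes are nonzero.
- Each non-null model has a baseline $\mu_\ell$ for $\theta$ that does not depend on $n$. All models are iterated $k_n\ge1$ times.

For $M_\ell\supseteq M_T$, let $\theta_\ell^*=S_\ell^{1/2}\beta_\ell/\sigma$, evaluated at the true parameter. Its length is the same for all such models. Put $\mathrm{BIC}_\ell=n\log\mathrm{RSS}_\ell+p_\ell\log n$.

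**Theorem 3.** *In this setting let $M_\ell\supseteq M_T\ne M_0$. Suppose that $\mu_\ell$ is regular and has a positive continuous density away from the origin.*

*(a) For DR-PEP, if $k_n\to\infty$ and $k_n=o(n^2)$, then*
$$
-2\log BF^{(k_n)}_{\ell0}=\mathrm{BIC}_\ell-\mathrm{BIC}_0+\sqrt{2k_n}\,\{\theta_\ell^{*T}\Omega_\ell\theta_\ell^*+o_P(1)\},\tag{3.2}
$$
*with $\Omega_\ell$ given by (3.1). For bounded $k_n$, the last term is replaced by $O_P(1)$.*

*(b) For CR-PEP, if $k_n=o(n)$, then, with $g=g_{k_n}$ and $s=s_{k_n}$,*
$$
\log BF^{(k_n)}_{\ell0}=\log BF^{g}_{\ell0}-\log\{\mu_\ell(B_s)/s^{p_\ell}\}+O_P(1).\tag{3.3}
$$

For rotation invariant baselines, the extra penalty in (3.2) is proportional to $\sqrt{\alpha_\ell/p_\ell}$. If this quantity decreases with model size, the extra penalty favours larger models and competes with the BIC penalty.

### 3.3 Model selection consistency

We call a procedure *consistent* if the posterior probability of $M_T$ tends to one in probability, for every true model and parameter.

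**Theorem 4.** *In the setting of Section 3.2, each condition below is necessary and sufficient for consistency.*

| Baselines | CR-PEP | DR-PEP |
|---|---|---|
| Smooth, $p\ge1$ | $k_n=o(n)$ | $k_n=o(n^2)$ |
| Hyper-$g/n$, $p\ge3$ | $k_n=o(n)$ | $k_n=o(\log^2n)$ |
| Moment, $p\ge2$ | $k_n=o(n)$ | $k_n=o(\log^2n)$ |

*In the last two rows, suppose that $k_n/\log^2n\to\infty$, $k_n=o(n^2)$ and $M_T\neq M_0$. Then the DR-PEP posterior probability of the full model tends to one in probability.*

The first row also holds when the slopes have the baseline of FNP, the $g$-prior with $g=n^2$, although this depends on $n$. It corresponds to starting (2.1) at $1/n$. The map in (2.1) has derivative in $(0,1)$, so the iterates are exact $g$-priors with precision in $[a_k,a_k+1/n]$, and the same proof applies.

## 4 Discussion

Iteration gives a derivation of the $g$-prior: it is the common limiting form of both PEP variants whenever the baseline has finite marginals and is locally flat at the null.

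Iteration also separates two constructions that look alike after one step. DR-PEP contracts more slowly, which explains its longer range of consistency from smooth baselines. It is also much more sensitive to the baseline at zero. The moment prior was designed to speed up evidence for a true null hypothesis. Yet under DR-PEP it selects every covariate throughout the range $\log^2n\ll k_n\ll n^2$, provided that some signal is present.

The results concern fixed $p$, correctly specified normal errors and the conditional form of the prior. Sign-restricted baselines violate (H2) and are not covered. We have also not determined the DR-PEP threshold for positive baselines with a cusp at zero, for which $\Omega_\ell=I$ and the remainder in (3.2) matters.

## Appendix

Throughout, $\mu$ is regular and $\tau\in(0,1/2]\cup\{1\}$. We use the following conventions.

- Constants, $o(1)$ terms and the phrase "large $k$" are uniform in $\tau$, except in Appendix B.2, where $\tau$ is fixed.
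- Estimates for functions of $\theta$ hold uniformly on any fixed compact set, unless stated to be global.
- For positive definite matrices, $A\asymp B$ and $A=(1+o(1))B$ denote two-sided bounds in the positive semidefinite order.
- A quantity is *negligible* if it is $O(k^{-N})$ for every $N$.
- $Z$ is a standard normal vector.

### A Estimates for one step

#### A.1 The update

The function $G=\log L_\pi$ is smooth and convex. Its gradient is the posterior mean, and $\Gamma=\nabla^2G$ is the posterior covariance. Completing the square gives $T\pi=e^{-v}\pi$, where
$$
e^{-v(\theta)}=E\,e^{\sqrt\tau\,\theta\cdot Z-|\theta|^2/2-G(\sqrt\tau Z)}=e^{-(1-\tau)|\theta|^2/2}\,E\,e^{-G(\tau\theta+\sqrt\tau Z)}.\tag{A.1}
$$
A subscript $k$ refers to $\pi=\pi_k$. Thus
$$
\pi_k=e^{-V_k}\pi_1,\qquad V_k=v_1+\dots+v_{k-1}.
$$

The function $G_0$ is continuous and bounded below by an affine function. By the first expression in (A.1), $v_0$ and its derivatives are locally bounded, uniformly in $\tau$. Since $\pi_1$ is a probability measure, (H2) gives, for $|x|\le r_0$, $r\le1$ and $t\ge1$,
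$$
\pi_1(B(x,tr))\le Ct^C\pi_1(B(x,r)),\qquad\pi_1(B(x,r))\ge cr^C.\tag{A.2}
$$

Now let $\pi$ be a probability measure with $\pi(B_K)\ge1/2$. Then
$$
-K|z|-K^2/2-\log2\le G(z)\le|z|^2/2,\qquad E[e^{|\theta-z|^2/2}\mid z]=e^{|z|^2/2-G(z)}.
$$
Let $Q_\theta$ be the probability measure proportional to $e^{-G(z)}N(dz;\tau\theta,\tau I)$. The preceding bounds and Markov's inequality give
$$
E[\,|\theta|^j\mid z]\le C_j(1+|z|)^j,\qquad Q_\theta[e^{|z|^2/4}]\le C,\tag{A.3}
$$
with constants depending on $K$. Differentiating (A.1),
$$
\nabla v=(1-\tau)\theta+\tau Q_\theta[\nabla G],\qquad \nabla^2v=(1-\tau)I+\tau^2\{Q_\theta[\Gamma]-\mathrm{Cov}_{Q_\theta}(\nabla G)\}.\tag{A.4}
$$

The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}f\le E[\nabla f^T(\nabla^2H)^{-1}\nabla f]$ under a probability density $e^{-H}$ with $\nabla^2H\succ0$. For $Q_\theta$ we have $\nabla^2H\succeq I+\Gamma$. Taking $f=e\cdot\nabla G$ for unit vectors $e$ yields
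$$
\tau^2Q_\theta[\Gamma(I+\Gamma)^{-1}]\preceq\nabla^2v-(1-\tau)I\preceq\tau^2Q_\theta[\Gamma].\tag{A.5}
$$
In particular, every $V_k$ is convex on $\mathbb R^d$.

#### A.2 Collapse to the null

**Lemma 1.** *For every $\epsilon>0$, $\pi_k(B_\epsilon)\to1$. There is a single $K$ such that $\pi_k(B_K)\ge1/2$ for all $k\ge1$ and all $\tau$.*

*Proof.* We use the argument of Csiszár and Tusnády (1984), with a spread-out comparison measure as in Chizat (2022). Put $q=N(0,\tau I)$ and $F(\pi)=-\int\log L_\pi\,dq$. By Jensen's inequality,
$$
F(\pi)-F(T\pi)=\int\log E[e^{-v}\mid z]\,dq\ge\mathrm{KL}(T\pi\|\pi)\ge0.
$$
Let $\rho=\pi_1(\cdot\mid B_\epsilon)$. Jensen's inequality gives $F(\rho)\le\epsilon^2/2$, and (A.1) gives $\mathrm{KL}(T\rho\|\pi_1)\le C_\epsilon$.

The divergence of $q(dz)\rho(d\theta\mid z)$ from $q(dz)\pi_k(d\theta\mid z)$ equals
$$
\mathrm{KL}(T\rho\|\pi_k)-\mathrm{KL}(T\rho\|\rho)+F(\rho)-F(\pi_k).
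$$
It is at least the divergence between the $\theta$-marginals, which is $\mathrm{KL}(T\rho\|\pi_{k+1})$. Summing over $k$ and using monotonicity gives $F(\pi_k)\le\epsilon^2/2+C_\epsilon/k$. Hence $\limsup F(\pi_k)\le0$.

For $\tau\le1/2$, the first claim follows from $F(\pi)\ge-\log\int e^{-(1-\tau)|\theta|^2/2}d\pi$. For $\tau=1$ we have $F(\pi)=\mathrm{KL}(q\|\pi*q)$, so it follows from Pinsker's inequality and characteristic functions.

It remains to check tightness in $\tau$ for finitely many $k$. For $k=1$, the posteriors $\mu(\cdot\mid z)$ are tight over bounded $z$, and the laws $q$ are tight. For each subsequent $k$, use (A.3) inductively. ∎

Consequently (A.3) holds uniformly in $k$. The region $|z|>\log k$ therefore contributes negligibly to $Q_\theta$-integrals of products of derivatives of $G_k$.

#### A.3 Two consequences of doubling

**Lemma 2.** *Let $\rho\propto e^{-U}\pi_1$ be a probability measure, with $U$ of class $C^2$.*

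*(a) If $\rho(B_{r_0/2})\ge1/2$ and $\|\nabla^2U\|\le\Lambda$ on $B_{r_0}$, where $\Lambda\ge1$, then $\mathrm{Cov}(\rho)\succeq cI/\Lambda$.*

*(b) Suppose that $U$ is convex with minimizer $x\in B_{r_0}$, and that $I\preceq\lambda I\preceq\nabla^2U\preceq\Lambda I$ on $B(x,1)$. Then $W=U-U(x)$ satisfies*
$$
W(\theta)\ge\tfrac12(\sqrt\lambda\,|\theta-x|-1)\ \text{ globally},\qquad\int e^{W/2}d\rho\le C(\Lambda/\lambda)^C.
$$

*Proof.* (a) Take any slab of width $w=r_0/(6\sqrt{d\Lambda})$ and tile it by cubes of side $w$. If a cube $J$ meets $B_{r_0/2}$, its concentric triple lies in $B_{r_0}$. On that triple, $U$ is within a constant of an affine function.

On one of the $2^d$ corner cubes $J'$ of the triple, the affine function is at most its minimum over $J$. By (A.2), $\rho(J')\ge c\rho(J)$. Each $J'$ lies outside the slab and is used at most $2^d$ times. The complement of every such slab thus has mass at least a positive constant, which proves (a).

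(b) At distance $\lambda^{-1/2}$ from $x$ we have $W\ge1/2$, so convexity gives the first bound. Summing over shells with (A.2) gives $\int e^{-W/2}d\pi_1\le C\pi_1(B(x,\lambda^{-1/2}))$. Also, $\int e^{-W}d\pi_1\ge e^{-1/2}\pi_1(B(x,\Lambda^{-1/2}))$. Divide and apply (A.2). ∎

#### A.4 The increment of the Hessian

Let $m_k$ and $\Sigma_k$ be the mean and covariance of $\pi_k$. They are finite for $k\ge2$ by (A.3).

*Crude bounds.* For bounded $z$, the function $(1+|\theta|^2)e^{\theta\cdot z-|\theta|^2/2}$ is globally bounded. By Lemma 1, the posteriors therefore concentrate at zero and $\Gamma_k(z)\to0$, uniformly over bounded $z$. Equations (A.3) and (A.5) give
$$
\nabla^2V_k=k\{(1-\tau)I+o(1)\}.
$$
When $\tau=1$, apply Lemma 2(a) to these posteriors with $\Lambda=o(k)$. It gives $k\lambda_{\min}(\Gamma_k(z))\to\infty$. By (A.3) and (A.5), $k\lambda_{\min}(\nabla^2v_k)\to\infty$ as well. Thus, for both variants and large $k$,
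$$
\lambda_kI\preceq\nabla^2V_k\preceq2kI,\qquad\lambda_k/\log k\to\infty,\qquad\Sigma_k\succeq cI/k.\tag{A.6}
$$
The last bound again uses Lemma 2(a).

*Tails.* Fix $\epsilon\le r_0/2$, and let $x$ minimize $V_k$ on the closed ball $\bar B_\epsilon$. We have $V_k\le V_k(x)+1$ on the half-ball
$$
\{\theta:|\theta-x|\le k^{-1/2},\ \nabla V_k(x)\cdot(\theta-x)\le0\}.
$$
Since $\int e^{-V_k}d\pi_1=1$, (A.2) implies $e^{-V_k(x)}\le Ck^C$.

If $|x|=\epsilon$, strong convexity gives $\pi_k(B_{\epsilon/2})\le Ck^Ce^{-\lambda_k\epsilon^2/8}$. For large $k$ this contradicts Lemma 1. Hence $V_k$ has a global minimizer $x_k$, and $x_k\to0$. By convexity, $V_k(\theta)\ge V_k(x_k)+c_\epsilon\lambda_k|\theta|$ for all $|\theta|\ge\epsilon$. Consequently,
$$
\int_{|\theta|\ge\epsilon}k^{2|\theta|}\,d\pi_k\quad\text{is negligible for every }\epsilon>0.\tag{A.7}
$$

*Comparison of covariances.* Fix $\epsilon\in(0,1)$ and let $|z|\le\log k$. By (A.7), conditioning $\pi_k$ and $\pi_k(\cdot\mid z)$ on $B_\epsilon$ changes their covariances negligibly. The logarithm of the density ratio of the conditioned measures is at most $2\epsilon|z|+\epsilon^2$ in absolute value.

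Now use $\mathrm{Var}f=\min_tE(f-t)^2$, and absorb the negligible errors using $\Sigma_k\succeq cI/k$. For large $k$ this gives
$$
e^{-3\epsilon(1+|z|)}\Sigma_k\preceq\Gamma_k(z)\preceq e^{3\epsilon(1+|z|)}\Sigma_k,\qquad|z|\le\log k.\tag{A.8}
$$

Insert (A.8) into (A.5). For the upper bound use (A.3), and for the lower bound restrict to an arbitrarily large fixed ball, on which $\Gamma_k\to0$. Letting $\epsilon\downarrow0$ gives the first of the two estimates
$$
\nabla^2v_k(\theta)-(1-\tau)I=\tau^2(1+o(1))\Sigma_k,\qquad\nabla v_k(0)=\tau\{m_k+O(\|\Sigma_k\|)\}.\tag{A.9}
$$
For the second, (A.8) and (A.3) give $Q_0[\nabla G_k]=\nabla G_k(0)+O(\|\Sigma_k\|)$. Since $e^{-|\theta|^2/2}$ is Lipschitz, we also have
$$
\nabla G_k(0)-m_k=\frac{\mathrm{Cov}_{\pi_k}(\theta,e^{-|\theta|^2/2})}{L_{\pi_k}(0)}=O(\|\Sigma_k\|).
$$

### B Derivation of Theorem 1

Put $A_k=\nabla^2V_k(0)$ and $b_k=\nabla V_k(0)$. Summing (A.9), and using $\lambda_{\min}(A_k)\to\infty$, gives
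$$
\nabla^2V_k(\theta)=(1+o(1))A_k.\tag{B.1}
$$

#### B.1 Orders of magnitude

We first show that $A_k\asymp a_kI$. For $\tau\le1/2$ this was obtained in Appendix A.4, so let $\tau=1$.

Put $W=V_k-V_k(x_k)$, and let $\kappa_k$ be the condition number of $A_k$. Equations (B.1) and (A.7), followed by Jensen's inequality and Lemma 2(b), give
$$
\operatorname{tr}(A_k\Sigma_k)\le\int(\theta-x_k)^TA_k(\theta-x_k)\,d\pi_k\le4\int W\,d\pi_k+o(1)\le C(1+\log\kappa_k).
$$
By (A.9) and $\Sigma_k\to0$, the Frobenius norms therefore satisfy
$$
\|A_{k+1}\|_F^2-\|A_k\|_F^2\le C(1+\log\kappa_k).\tag{B.2}
$$

Fix a large $k_0$ and set $N_k=2+\max_{k_0\le j\le k}\|A_j\|_F/\sqrt j$. For $k_0\le j\le k$, Lemma 2(a) gives $\Sigma_j\succeq cI/(N_k\sqrt j)$. Summing (A.9) then gives $A_j\succeq c\sqrt j\,I/N_k$, so $\kappa_j\le CN_k^2$.

Summing (B.2) now yields $N_k^2\le C(1+\log N_k)$. Hence $N_k$ is bounded, and $A_k\asymp\sqrt k\,I$ as claimed.

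Return to general $\tau$. Lemma 2(b) gives $\int|\theta-x_k|^2d\pi_k\le Cs_k^2$. Also $b_k=-\bar A_kx_k$, where $\bar A_k=\int_0^1\nabla^2V_k(tx_k)\,dt\asymp a_kI$. By (A.9),
$$
b_{k+1}=(I-\tau\bar A_k^{-1})b_k+O(\tau s_k),\qquad |b_{k+1}|\le(1-c\tau s_k^2)|b_k|+C\tau s_k.
$$
Since $s_k$ decreases, induction gives $b_k=O(1/s_k)$, and hence $x_k=O(s_k)$.

It follows that $(\Omega_k,h_k)=(s_k^2A_k,s_kb_k)$ eventually stays in a compact subset of $\{\Omega\succ0\}\times\mathbb R^d$. Locally uniformly in $u$,
$$
V_k(s_ku)-V_k(0)=h_k\cdot u+\tfrac12u^T\Omega_ku+o(1).\tag{B.3}
$$
By Lemma 2(b), the left side is globally at least $c|u|-C$. Integrating with the help of (A.2), we obtain
$$
e^{V_k(0)}\asymp\mu(B_{s_k}),\qquad\int|\theta|^2d\pi_k\le Cs_k^2.\tag{B.4}
$$
The first relation extends to every $k\ge1$, since each $v_k$ is locally bounded.

#### B.2 Identification of the limit

Fix $\tau$. Suppose that $(\Omega_k,h_k)\to(\Omega,h)$ along a subsequence. By (H3) and (B.3), the law of $\theta/s_k$ then converges to $\nu_{\Omega,h}$ with all moments. The tails are controlled by the global bound $c|u|-C$ and (A.2). By compactness,
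$$
m_k/s_k=\mathsf m(\Omega_k,h_k)+o(1),\qquad\Sigma_k/s_k^2=\mathsf S(\Omega_k,h_k)+o(1).\tag{B.5}
$$
It remains to prove that $(\Omega_k,h_k)$ converges. Define the smooth, jointly convex function
$$
\Phi(\Omega,h)=\log\int e^{-h\cdot u-u^T\Omega u/2}\,\nu(du).
$$

*The linear term.* Put $f_\Omega(h)=\tau\Phi(\Omega,h)+(1-\tau)|h|^2/4$. Since $\nu$ has full support, $f_\Omega$ is coercive and has positive definite Hessian. Its unique minimizer $h(\Omega)$ is smooth in $\Omega$ and is characterized by $(1-\tau)h=2\tau\mathsf m(\Omega,h)$.

Equations (2.1), (A.9) and (B.5) give
$$
h_{k+1}=h_k-s_k^2\{\nabla f_{\Omega_k}(h_k)+o(1)\},\qquad\Omega_{k+1}-\Omega_k=o(s_k^2).
$$
On compact sets, the Hessian of $f_\Omega$ lies between positive multiples of $I$. Thus $e_k=|h_k-h(\Omega_k)|$ satisfies $e_{k+1}\le(1-cs_k^2)e_k+o(s_k^2)$. Since $\sum s_k^2=\infty$, it follows that $e_k\to0$. For CR-PEP we already know that $\Omega_k\to I$, so (3.1) is proved in that case.

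*The quadratic term for DR-PEP.* Here $\mathsf m(\Omega,h(\Omega))=0$. The function
$$
\Psi(\Omega)=2\min_h\Phi(\Omega,h)+\tfrac12\|\Omega\|_F^2
$$
is smooth and strongly convex, with gradient $\Omega-\mathsf S(\Omega,h(\Omega))$. Since $a_{k+1}-a_k\sim s_k^2$ and $s_k^4\sim1/(2k)$, equations (A.9) and (B.5) give
$$
\Omega_{k+1}=\Omega_k-\frac1{2k}\{\nabla\Psi(\Omega_k)+o(1)\}.
$$
The gradient must vanish somewhere on a compact set that eventually contains the sequence. Otherwise $\Psi(\Omega_k)$ would eventually decrease by at least $c/k$ at every step, which is impossible on that set.

The zero $\Omega$ is unique by strong convexity. Moreover,
$$
\|\Omega_{k+1}-\Omega\|_F\le(1-c/k)\|\Omega_k-\Omega\|_F+o(1/k),
$$
so $\Omega_k\to\Omega$. This proves (3.1).

*Parts (a)–(c).* Homogeneity of $\nu$ gives $\Phi(t^2\Omega,th)=\Phi(\Omega,h)-\alpha\log t$. Differentiating at $t=1$ and using (3.1) gives $\operatorname{tr}\Omega^2=\alpha$. The rotation invariant case follows from uniqueness.

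Part (b) follows from (B.1), because $b_k=O(\sqrt{a_k})$ and, by (B.4) and (A.2), $V_k(0)=O(\log k)$.

In (c), $\nu$ is proportional to Lebesgue measure, so $(\Omega,h)=(I,0)$ for both variants. By (B.3), the density of $\theta/s_k$ converges locally uniformly to the standard normal density. This implies convergence in total variation. ∎

### C Derivation of Theorem 2(a)

Write $e^{-\psi}$ for the density of $\pi_1$. The function $\psi$ is locally bounded, and its first two derivatives are bounded on some $B_\epsilon$ with $\epsilon<1$. Fix $r\ge1$ and put
$$
E_k=1+\sup_{\theta\in B_r}\|\nabla^2V_k(\theta)-A_k\|.
$$
By Appendix B, $E_ks_k^2\to0$. We show that $E_k$, $A_k-a_kI$ and $b_k$ are all bounded.

For $|z|\le\log k$, the posterior density is proportional to $e^{-U}$, where $U=V_k+\psi+|\theta|^2/2-z\cdot\theta$. On $B_\epsilon$ we have $\nabla^2U=A_k+O(E_k)$, and $\nabla U(0)=O(1/s_k)$. Thus $U$ has a critical point $x(z)=O(s_k)$. In the coordinates $u=A_k^{1/2}(\theta-x(z))$,
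$$
U(\theta)-U(x(z))=\tfrac12|u|^2\{1+O(E_ks_k^2)\},\qquad\theta\in B_\epsilon.
$$
The exponential of minus this expression differs from $e^{-|u|^2/2}$ by at most $CE_ks_k^2|u|^2e^{-|u|^2/4}$. The complement of $B_\epsilon$ is negligible by (A.7). Hence the moments of $u$ up to order three differ from the standard normal ones by $O(E_ks_k^2)$. In the original coordinates,
$$
\nabla G_k(z)=x(z)+O(E_ks_k^3),\qquad\Gamma_k(z)=A_k^{-1}+O(E_ks_k^4),\qquad\nabla^3G_k(z)=O(E_ks_k^5).\tag{C.1}
$$

Let primes denote derivatives in a fixed unit direction. Differentiating (A.4),
$$
v_k'''=\tau^3\big\{Q_\theta[G_k''']-3\,\mathrm{Cov}_{Q_\theta}(G_k'',G_k')+Q_\theta[(G_k'-Q_\theta G_k')^3]\big\}.
$$
For $|z|\le\log k$, (C.1) gives
$$
G_k'(z)-G_k'(0)=O(s_k^2|z|),\qquad G_k''(z)-G_k''(0)=O(E_ks_k^5|z|).
$$
With (A.3), this yields $\nabla^3v_k=O(E_ks_k^5)$ on $B_r$. Therefore $E_{k+1}\le(1+Cs_k^5)E_k$. Since $s_k=O(k^{-1/4})$, the series $\sum s_k^5$ converges, and $E_k$ is bounded.

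Next put $D_k=A_k-a_kI$. Equations (A.4), (C.1) and (2.1) give
$$
D_{k+1}=(I-\tau^2a_k^{-1}A_k^{-1})D_k+O(\tau^2s_k^4).
$$
Thus $\|D_{k+1}\|\le(1-c\tau^2s_k^4)\|D_k\|+C\tau^2s_k^4$, and $D_k$ is bounded.

Finally, $x(0)=-H_k^{-1}\{b_k+\nabla\psi(0)\}$, where $H_k\asymp a_kI$ is an average of $\nabla^2U$ along a segment. By (A.4) and (C.1),
$$
b_{k+1}=(I-\tau H_k^{-1})b_k+O(\tau s_k^2),
$$
so $b_k$ is bounded by the same argument.

We have shown that $V_k(\theta)-V_k(0)=a_k|\theta|^2/2+O(1)$ on $B_r$. By (B.4), $e^{V_k(0)}\asymp s_k^d$. This proves the claim for large $k$. The remaining values of $k$ are covered by the local boundedness of each $v_k$. ∎

### D Derivation of the Bayes factor results

Let $\chi^2$ be chi-squared with $n-1$ degrees of freedom, and put $w=(X_\ell^TX_\ell)^{-1/2}X_\ell^Ty/\sqrt{\mathrm{RSS}_0}$. Then $|w|=R_\ell$. Integrating out $\beta_0$ and $\sigma^2$ gives
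$$
BF^{(k)}_{\ell0}=\int\mathcal L\,d\pi_k,\qquad\mathcal L(\theta)=E\exp(\sqrt n\,\chi\,\theta\cdot w-n|\theta|^2/2).\tag{D.1}
$$
Gaussian concentration for the Euclidean norm gives $Ee^{t\chi}\le e^{t\sqrt n+t^2/2}$ for $t\ge0$. Hence
$$
\mathcal L(\theta)\le\exp\{nR_\ell|\theta|-n(1-R_\ell^2)|\theta|^2/2\}.\tag{D.2}
$$
Completing the square in (D.1) also shows that $\mathcal L/J_\ell$ is the density of a random vector $\Theta$, where
$$
J_\ell=\Big(\frac{2\pi}n\Big)^{d/2}(1-R_\ell^2)^{-(n-1)/2},\qquad\Theta=\frac1{\sqrt n}\Big(\frac{\chi w}{\sqrt{1-R_\ell^2}}+Z\Big),\tag{D.3}
$$
and $\chi$ and $Z$ are independent.

#### D.1 Theorem 2(b)

By (D.2), the region $|\theta|\ge4/\eta$ contributes at most $e^{-n}$ under any probability prior. Since $g_k\le2n$, equation (1.1) gives $BF_{\ell0}^{g_k}\ge(1+2n)^{-d/2}$, which exceeds $2e^{-n}$ for large $n$. On the remaining region, apply Theorem 2(a). ∎

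#### D.2 Theorem 3

We have $w/\sqrt{1-R_\ell^2}\to\theta_\ell^*\neq0$ in probability. Fix $\epsilon\in(0,|\theta_\ell^*|)$. By (D.3) and the concentration of $\chi/\sqrt n$, the density of $\Theta$ is at most $e^{-cn}$ outside $B(\theta_\ell^*,\epsilon)$, with probability tending to one. On that event, since $\pi_k$ has mass one,
$$
BF^{(k)}_{\ell0}/J_\ell=E\big[\pi_k(\Theta)\,\mathbf 1\{|\Theta-\theta_\ell^*|<\epsilon\}\big]+O(e^{-cn}).\tag{D.4}
$$
Here $\pi_k(\cdot)$ denotes the density, and the expectation is conditional on the data. The indicator has conditional expectation tending to one in probability.

For (a), insert Theorem 1(b) into (D.4). The remainder is of smaller order than the main term because $a_{k_n}=o(n)$. Let $\epsilon\downarrow0$ and use $-2\log J_\ell=\mathrm{BIC}_\ell-\mathrm{BIC}_0+O_P(1)$. If $k_n$ is bounded, the density in (D.4) is bounded above and away from zero, which gives the last assertion.

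For (b), equations (A.3) and (A.4) give
$$
v_j(\theta)-v_j(0)=(1-\tau)|\theta|^2/2+O(\tau),
$$
uniformly in $j\ge1$. With $\tau=1/n$ and $k\le n$, it follows that $V_k(\theta)-V_k(0)=a_k|\theta|^2/2+O(1)$. By (B.4), the ratio of the densities of $\pi_k$ and $N(0,s_k^2I)$ near $\theta_\ell^*$ is then of exact order $s_k^d/\mu_\ell(B_{s_k})$. Applying (D.4) to both priors proves (3.3). ∎

#### D.3 Theorem 4

We use three standard facts about the normal linear model.

- Each $R_\ell^2$ has a limit in probability that is less than one.
- If $M_\ell\not\supseteq M_T$, this limit is strictly smaller than that of $R_T^2$.
- If $M_\ell\supseteq M_T$, then $n\log(\mathrm{RSS}_T/\mathrm{RSS}_\ell)=O_P(1)$.

Write $k=k_n$. By (2.2), $g_k\to\infty$ is equivalent to $k=o(n^2)$ for DR-PEP and to $k=o(n)$ for CR-PEP.

*Smooth baselines.* By Theorem 2(b), it suffices to treat the $g$-prior with $g=g_k$. For $M_\ell\supsetneq M_T$, equation (1.1) gives
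$$
1\le(1+g)^{(p_\ell-p_T)/2}BF^g_{\ell T}\le(\mathrm{RSS}_T/\mathrm{RSS}_\ell)^{(n-1)/2}=O_P(1).\tag{D.5}
$$
This Bayes factor tends to zero if and only if $g\to\infty$. When $g\to\infty$ and $g\le2n$, equation (1.1) also shows that models not containing $M_T$ are rejected exponentially fast. This proves the first row.

From now on the baselines are the hyper-$g/n$ or moment priors.

*A null true model.* Here $nR_\ell^2=O_P(1)$. If $g_k$ is bounded along a subsequence, then (D.1), Jensen's inequality and (B.4) give
$$
\log BF^{(k)}_{\ell0}\ge-C\sqrt n\,R_\ell-C
$$
along it, so consistency fails.

Suppose instead that $g_k\to\infty$, so that $n^{-1/2}=o(s_k)$. Condition (H2) implies $\mu(B_{r/2})\le(1-c)\mu(B_r)$ for small $r$. With (B.3) and (B.4), this gives, for every fixed $t$,
$$
\pi_k(B_{t/\sqrt n})\le C\mu(B_{t/\sqrt n})/\mu(B_{s_k})\to0.
$$
By (D.2), $\sup\mathcal L=O_P(1)$, and the supremum outside $B_{t/\sqrt n}$ is arbitrarily small in probability when $t$ is large. Hence $BF^{(k)}_{\ell0}\to0$. Consistency at $M_0$ therefore holds exactly when $g_k\to\infty$.

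*Models omitting a true covariate.* Assume now that $M_T\ne M_0$ and $g_k\to\infty$. Passing to subsequences, we may take $k$ to be bounded or divergent. Theorem 3 gives
$$
\log BF_{T0}^{(k)}=-\tfrac{n-1}2\log(1-R_T^2)+o_P(n).
$$
By (D.3), every model satisfies $BF^{(k)}_{\ell0}\le(1-R_\ell^2)^{-(n-1)/2}$. Models not containing $M_T$ are thus rejected, and it remains to consider $M_\ell\supsetneq M_T$.

*CR-PEP.* For the moment prior, $\mu(B_s)/s^d\asymp s^2$ in every dimension. For the hyper-$g/n$ prior, the orders are $1$, $\log(2/s)$ and $s^{2-d}$, for $d=1$, $d=2$ and $d\ge3$. In both cases the order is nondecreasing in $d$. By (3.3) and (D.5),
$$
BF^{(k)}_{\ell T}\le O_P(1)\,BF^{g_k}_{\ell T}\to0.
$$
This completes the CR-PEP column.

*DR-PEP.* By Theorem 1(a), $\Omega_\ell=\omega_{p_\ell}I$, where
$$
\omega_d=\sqrt{\min(1,2/d)}\quad\text{(hyper-}g/n\text{)},\qquad\omega_d=\sqrt{1+2/d}\quad\text{(moment)}.
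$$
Under the stated restrictions on $p$, we have $\omega_p<\omega_d$ for every $1\le d<p$. Theorem 3(a) gives
$$
2\log BF^{(k)}_{\ell T}=-(p_\ell-p_T)\log n+\sqrt{2k}\,\{(\omega_{p_T}-\omega_{p_\ell})|\theta_T^*|^2+o_P(1)\}+O_P(1).
$$

If $k=o(\log^2n)$, the right side tends to $-\infty$, so the procedure is consistent.

If $k\ge c\log^2n$ along a subsequence, choose a true model with one covariate and with $|\theta_T^*|$ sufficiently large. For the full model, the right side then tends to $+\infty$ along that subsequence, so consistency fails.

Finally, if $k/\log^2n\to\infty$, the term of order $\sqrt k$ dominates in every comparison between the full model and another model containing $M_T$. It is uniquely largest at the full model, whose posterior probability therefore tends to one. ∎
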